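# Identifying Regime-Dependent Causal Structures without Causal Sufficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov switching models explain a nonstationary time series by a hidden regime that selects the causal graph in force. Their identifiability theory requires every other relevant variable to be recorded, which is rarely true of brain or climate data. We remove this requirement. The system may contain any number of hidden variables, with nonlinear and nonstationary dynamics, that confound the observations, drive the regime and respond to the observed past. We assume that their total input to the observed variables is additive and bounded, and that the unknown mechanisms, noise densities and feedback are analytic. For a model of order $M$, the law of as few as $2M+1$ consecutive observations then determines the number of regimes, each mechanism up to a constant, and each causal graph. No genericity, sparsity or instrument is needed. If neither the hidden variables nor the noise respond to the observed past, interventional and counterfactual distributions are determined too. As an application, the weights among the recorded units of a switching recurrent network are identifiable however many units go unrecorded. We also find the exact tail condition that can replace boundedness.

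## 1 Introduction

Most guarantees for causal discovery in time series assume *causal sufficiency*: no common cause of the recorded variables is missing (Granger, 1969; Peters et al., 2013). Without it, much less is known. Constraint-based methods return ancestral graphs, which do not separate a direct effect from a path through hidden variables (Entner and Hoyer, 2010; Gerhardus and Runge, 2020). Geiger et al. (2015) identify generic linear non-Gaussian autoregressions with no more hidden than observed series. Li et al. (2024) treat Gaussian confounding with sublinear mechanisms. When hidden and observed parents act additively, confounded edges are usually excluded or left undecided (Maeda and Shimizu, 2021; Ashman et al., 2023), although the surrounding graph can resolve some of them (Pham et al., 2026). All of these results concern a single, fixed graph.

Regime-dependent causal discovery lets the graph change with a hidden discrete state (Saggioro et al., 2020). Its identifiability theory rests on Markov switching models (MSMs; Hamilton, 1989). Balsells-Rodas et al. (2024a, 2024b, 2026a) proved identifiability for analytic Gaussian transitions, first with one lag and then with many. Later work allows switching that depends on the past (Balsells-Rodas et al., 2026b), and exponential-family noise with instantaneous effects (Hulsman et al., 2026). These theories assume causal sufficiency within each regime. The applications do not satisfy it. For example, Balsells-Rodas et al. (2024b) analyse 21 of 128 electrodes, which themselves sample a small part of the brain. Unrecorded activity could create the edges found in such data, and changes in that activity could create the regimes.

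We show that regimes and their edges can be separated from hidden activity whose input is additive and bounded (Section 3.1). To our knowledge, this is the first identifiability theorem for regime-dependent mechanisms under hidden continuous confounders and mediators. Every pair of observed variables may be confounded, the confounding may be arbitrarily strong, and the noise laws need not belong to a parametric family. We deduce identifiability of graphs and causal effects (Section 3.2), and give a consistent estimator for partially recorded networks (Section 4). Section 5 shows that none of the three restrictions on the hidden variables can be dropped.

## 2 Background

**Markov switching models.** Let $x_t\in\mathbb R^d$ for $1\le t\le T$. Fix $M\ge1$ and write $w_t=(x_{t-1},\dots,x_{t-M})$. In an MSM of order $M$, a regime $s_t\in[K]=\{1,\dots,K\}$ selects the law of $x_t$ given $w_t$. Balsells-Rodas et al. (2024b) take this law to be Gaussian with analytic mean and covariance, and allow any regime process that does not respond to the observations. The likelihood is then a finite mixture over regime paths. They prove that the path densities are linearly independent and apply the criterion of Yakowitz and Spragins (1968).

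**Hidden variables.** A hidden *confounder* influences several observed variables, or one variable at several times. A hidden *mediator* receives input from an observed variable and passes it on. In either case, the law of $x_t$ given its regime and past becomes an infinite mixture whose mixing measure depends on the whole history. Finite-mixture theory no longer applies. Our target is the graph of *direct* effects among the observed variables, that is, the subgraph they induce in the graph of the full system.

## 3 Identifiability Analysis

We first identify the mechanisms and regimes, and then draw the causal consequences. "Analytic" means real-analytic on the whole Euclidean space. The order $M$ need only be an upper bound on the true lags.

### 3.1 High-Order MSMs with Hidden Variables

The hidden state at time $t\ge M$ is $z_t=(s_t,u_t,h_t)$. Here $s_t\in[K]$ is the regime, and $u_t\in\mathcal U\subseteq\mathbb R^d$ is the total hidden input to the observed variables. The component $h_t$ lies in an arbitrary standard Borel space and holds all other hidden quantities. The pair $(x_{1:M},z_M)$ has an arbitrary law. For $t>M$,

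$$
z_t\mid z_{M:t-1},x_{1:t-1}\ \sim\ \lambda_t(z_{M:t};x_{1:t-1})\,\kappa_t(dz_t\mid z_{M:t-1}), \tag{1}
$$

$$
x_t=f_{s_t}(w_t)+u_t+\varepsilon_t,\qquad \varepsilon_t\mid z_{M:t},x_{1:t-1}\ \sim\ g_{s_t}(\cdot\mid w_t). \tag{2}
$$

The probability kernels $\kappa_t$ are arbitrary. The density $\lambda_t$ carries all feedback from observed to hidden variables.

The model has *no feedback* if every $\lambda_t$ equals 1. This still allows $(s_t,u_t)_t$ to have any joint law. The regimes are *exogenous* if the conditional law of $s_t$ given $(z_{M:t-1},x_{1:t-1})$ depends only on $s_{M:t-1}$. This still allows hidden mediators.

We make the following assumptions.

**(i) Analytic mechanisms.** Each $f_k:\mathbb R^{dM}\to\mathbb R^d$ is analytic.

**(ii) Analytic noise.** Each density $g_k(e\mid w)$ is analytic in $(e,w)$. Its characteristic function has the form
$$\chi_k(\xi)\exp\big(-\tfrac12\xi^\top\Sigma_k(w)\xi\big),$$
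where $\chi_k$ is a characteristic function and $\Sigma_k$ is analytic and positive semidefinite.

**(iii) Bounded hidden input.** The set $\mathcal U$ is bounded. The bound need not be known.

**(iv) Analytic feedback.** For each $t$, every real $x_{1:t-1}$ has a complex neighbourhood $U$ to which all the functions $\lambda_t(z_{M:t};\cdot)$ extend holomorphically, with
$$\sup_{z_{M:t-1}}\int\sup_U|\lambda_t|\ \kappa_t(dz_t\mid z_{M:t-1})<\infty.$$

**(v) Unique indexing.** Call $(f_k-f_k(0),\ \Sigma_k-\Sigma_k(0))$ the *type* of regime $k$. Distinct regimes have distinct types, and each regime has positive probability at some time $t>2M$.

Taking $\Sigma_k=0$ in (ii) allows any analytic noise density, such as a Student, Cauchy or logistic density, with any dependence between coordinates. Taking $\chi_k=1$ gives the history-dependent Gaussian noise of Balsells-Rodas et al. (2024b).

Assumption (iv) is empty without feedback. It holds for regimes whose transition probabilities are analytic in $w_t$, and for the hidden subsystems of Section 3.2.

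**Definition 3.1.** Two models are *equivalent* if $K=\tilde K$ and, after a relabelling of regimes:

1. $f_k-\tilde f_k$ and $\Sigma_k-\tilde\Sigma_k$ are constant for each $k$;
2. $(x_{1:t},s_t)$ has the same law in both models for each $t>2M$.

The constants are unavoidable, since they can be moved between $f_k$ and $u_t$, and between $\Sigma_k$ and $\chi_k$.

**Theorem 3.2.** *Let $T\ge2M+1$. Suppose that two models of the form (1)–(2) satisfy (i)–(v) and give the same law to $x_{1:T}$. Their numbers of regimes, hidden spaces and noise laws may differ. Then:*

*(a) The models are equivalent.*

*(b) If both have exogenous regimes, then $(x_{1:2M},s_{2M+1:T})$ has the same law in both.*

*(c) If both have no feedback and all $\Sigma_k,\tilde\Sigma_k$ vanish, then $(x_{1:T},s_{2M+1:T})$ has the same law in both.*

*Parts (b) and (c) use the relabelling from (a).*

*Proof sketch.* The full proof is in Appendices A and B. It has four steps.

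1. Fix $x_{1:M}$ and take the Fourier transform in $x_t$. Each regime contributes an exponential factor from its mechanism, an unknown noise factor, and a weight from the hidden variables. The weight is analytic in the past and entire in the frequency.
2. Continue the past to complex values. Along a typical ray of real frequencies, one exponential factor then dominates the others. In a vanishing sum its weight must decay exponentially, which forces that weight to be zero.
3. Eliminate the unknown noise factors by linear algebra over a field of meromorphic functions. The equality of the two laws then splits into one equality for each type, which gives (a).
4. Apply this splitting backwards in time, carrying along the variables already recovered. This gives (b) and (c).

**Why hidden variables cannot imitate an edge.** Consider one regime with known Gaussian noise. Deconvolution gives the law of $f(w_t)+u_t$ given the past. A direct effect *translates* this law as the past changes. Confounding and mediation only *reweight* it within a fixed bounded set.

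One might therefore try to read $f$ from the boundary of the support, much as in identification at infinity (D'Haultfœuille and Maurel, 2013). With several regimes this fails, because one regime can lie inside the support of another at every history. Section 5 shows that such a regime can be undetectable when the weights are merely smooth. Analyticity reveals it: at a complex history, translation makes the Fourier transform grow exponentially, while reweighting leaves it bounded.

Ordering mixture components by the growth of their transforms goes back to Teicher (1963). The closest argument we know is that of Kitamura and Laage (2018), who use covariate-induced shifts in the transform domain to identify mixtures of regressions with unknown noise. Their errors are independent of the shifting covariate within each component, which is exactly what hidden variables violate. Gassiat et al. (2022) also use entire transforms to remove an unknown noise law, in a deconvolution problem.

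**Remark 3.3.** If regimes are allowed to share a type, the *set* of types is still identified. If the density of $x_{1:M}$ given $z_M$ belongs to a finite family of analytic densities, as in Balsells-Rodas et al. (2024b), then $2M$ can be replaced by $M$ throughout. Appendix B proves both statements.

### 3.2 Regime-Dependent Causal Discovery

Let $\mathbf G_k$ contain the edge $x^{(i)}_{t-\tau}\to x^{(j)}_t$ exactly when $f_k^{(j)}$ is not constant in the argument $x^{(i)}_{t-\tau}$. An *intervention* replaces some of the equations for $x_t^{(j)}$, $t>2M$, by prescribed functions of earlier observations.

**Corollary 3.4.** *Under (i)–(v), the law of $x_{1:T}$ determines $\mathbf G_1,\dots,\mathbf G_K$ up to permutation. Among models with no feedback and $\Sigma_k=0$, it also determines:*

1. *the posterior law of the full time graph $(\mathbf G_{s_t})_{t>2M}$ given $x_{1:T}$;*
2. *the joint law of the observed sequence and the sequences produced by any finite collection of interventions.*

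The second item includes all interventional and counterfactual distributions for these interventions. The proof is in Appendix C.

**Partially recorded systems.** Suppose that an MSM has an observed block $x_t$ and a hidden block $h_t$ of any finite dimension, with

$$
\begin{aligned}
x_t&=f_{s_t}(w_t)+b_{s_t}(h_{t-M:t-1})+\varepsilon_t,\\
h_t&=a_{s_t}(w_t)+m_{s_t}(h_{t-M:t-1})+\eta_t .
\end{aligned}\tag{3}
$$

Let the regimes be exogenous, and let $\eta_t\sim\mathcal N(0,\Gamma_{s_t})$ be fresh noise with $\Gamma_k\succ0$. If $a_k$ is analytic, $b_k$ is bounded and measurable, and $m_k$ is measurable, then (iii) and (iv) hold (Appendix C). An important case is the switching recurrent network on $D$ units,

$$
\bar x_t=\Lambda_{s_t}\bar x_{t-1}+\sum_{\tau=1}^M W_{s_t,\tau}\,\phi(\bar x_{t-\tau})+\mu_{s_t}+\bar\varepsilon_t . \tag{4}
$$

Here $\Lambda_k$ is diagonal, and the noise is Gaussian with a positive diagonal covariance that may depend on the regime. The activation $\phi$ is a fixed bounded, nonconstant analytic function applied coordinatewise, such as $\tanh$ or $\cos$.

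Only the first $d$ units are recorded. The *recorded block* of regime $k$ is the tuple of upper-left $d\times d$ submatrices of $\Lambda_k,W_{k,1},\dots,W_{k,M}$.

**Corollary 3.5.** *Consider two networks (4) with exogenous regimes, each regime having positive probability at some time $t>2M$. Their numbers of units and regimes may differ. If the recorded sequences $x_{1:T}$ have the same law, the networks have the same set of recorded blocks.*

In particular, a recording of two units determines the weights between them, whatever the rest of the network does. This is the common-input problem of neural connectivity inference, which is often approached by combining many partial recordings (Soudry et al., 2015). In model (4), one fixed set of recorded units suffices in principle.

## 4 Estimation

Fix $K$, $D$, $T\ge2M+1$ and a constant $B\ge K$. Let $\Theta$ be the compact set of networks (4) with these properties:

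- The entries of $\Lambda_k$, $W_{k,\tau}$ and $\mu_k$ lie in $[-B,B]$, and the noise variances lie in $[1/B,B]$.
- The regimes form a Markov chain with any initial law and with transition probabilities at least $1/B$.
- Given $s_M$, the vector $\bar x_{1:M}$ is Gaussian, with mean entries in $[-B,B]$ and covariance eigenvalues in $[1/B,B]$.

Regimes may be duplicated and units may be disconnected, so $K$ and $D$ act as upper bounds.

Write $\mathcal A(\theta)$ for the set of recorded blocks, and $\Psi_\theta$ for the characteristic function of $x_{1:T}$. Given $N$ independent sequences with empirical characteristic function $\hat\Psi$, choose a measurable

$$\hat\theta\in\arg\min_{\theta\in\Theta}\|\Psi_\theta-\hat\Psi\|.$$

The norm is that of $L^2$ for the uniform distribution on the unit ball of $\mathbb R^{dT}$. Let $d_H$ denote Hausdorff distance in the maximum norm.

**Proposition 4.1.** *There are $C,\gamma>0$ such that, for every true $\theta\in\Theta$ and every $\delta\in(0,1)$,*
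$$d_H\big(\mathcal A(\hat\theta),\mathcal A(\theta)\big)\le C(N\delta)^{-\gamma}$$
*with probability at least $1-\delta$. Thresholding the estimated blocks at $1/\log N$ recovers the set of regime graphs with probability tending to one.*

See Appendix D for the proof. The hidden part of the network need not be identifiable. The exponent $\gamma$ depends on the model class and may be small, and we make no claim about the cost of computing $\hat\theta$.

## 5 Assumption Violations

Each of the three examples below gives two models with the same observed law and different graphs. The first model in each pair satisfies (i)–(v). Unless stated otherwise, $d=M=K=1$ and the noise is standard Gaussian.

**Unbounded confounding.** In the first model, $x_t=\varepsilon_t$. For the second, let $\varepsilon_t$ have variance $1/8$. Let $u$ be an independent centred stationary Gaussian process with spectral density $|1-e^{i\omega}/2|^2-1/8>0$, normalised so that unit white noise has density 1. The stationary solution of
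$$x_t=\tfrac12x_{t-1}+u_t+\varepsilon_t$$
has spectral density 1, so it is again standard Gaussian white noise. Only (iii) fails.

**Non-additive influence.** Take $d=M=2$ and $x^{(1)}_t=\varepsilon^{(1)}_t$, with $\eta_t$ standard Gaussian. Compare

$$h_t=x^{(1)}_{t-1}+\eta_t,\qquad x^{(2)}_t=\cos(h_{t-1})+\varepsilon^{(2)}_t$$

with

$$h_t=\eta_t,\qquad x^{(2)}_t=\cos\big(x^{(1)}_{t-2}+h_{t-1}\big)+\varepsilon^{(2)}_t .$$

With matching initial values the observed sequences coincide, but only the second model has a direct edge. So no identifiability theorem can cover all partially recorded analytic Gaussian MSMs, even when the observed mechanisms are bounded.

**Smooth feedback.** Let $\beta$ be a $C^\infty$ density supported in $[-1,1]$. The first model has two equally likely regimes, drawn independently over time. In one, $f=0$ and $u_t$ is uniform on $[-2,2]$. In the other, $f=\tanh$ and $u_t\sim\beta$.

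The second model has a single regime with $f=0$, and draws $u_t$ from the density
$$\tfrac18+\tfrac12\beta(u-\tanh x_{t-1}),\qquad u\in[-2,2].$$
The transition laws of $x_t$ agree. The feedback is positive and $C^\infty$, and only (iv) fails. Both a regime and an edge have disappeared.

**The exact tail condition.** Boundedness can be relaxed, but only to tails lighter than every double exponential $\exp(-e^{br})$. We state this through exponential moments. Given a function $\Omega$, consider the following replacement for (iii).

**(iii′)** For each real $w$ there is $\delta>0$ such that every $g_k$ extends to a bounded holomorphic function on $\{|\operatorname{Im}e|<\delta\}\times\{|w'-w|<\delta\}$. Also, for each $t$ and each real $x_{1:t-1}$, there are a complex neighbourhood $U$ and a constant $C$ with

$$
\int e^{y|u_t|}\,P(dz_M\mid x_{1:M})\prod_{j=M+1}^t\sup_U|\lambda_j|\ \kappa_j(dz_j\mid z_{M:j-1})\le Ce^{\Omega(y)}\qquad(y\ge0). \tag{5}
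$$

**Proposition 5.1.** *If $\Omega(y)=o(y\log y)$, Theorem 3.2 holds with (iii′) in place of (iii). If $\Omega(y)=\rho\,y\log(2+y)$ for any fixed $\rho>0$, it fails.*

The proof is in Appendix D.

## 6 Conclusions

Regime-dependent causal discovery does not require causal sufficiency. If hidden variables act through a bounded additive input, analyticity determines the regimes and their direct effects, even with feedback and unknown noise. The counterexamples show that boundedness, additivity and analytic feedback each do real work.

Our results concern lagged effects, so they complement the treatment of instantaneous effects by Hulsman et al. (2026). They also rely on analytic continuation, which may be statistically expensive. Sharp rates and efficient algorithms remain open.

## Appendix A. Linear Independence beyond Finite Mixtures

Write $\ell(y)=y\log(2+y)$ for $y\ge0$. In the application, $v\in\mathbb R^n$ is the observed past and $\xi\in\mathbb R^d$ is the frequency.

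**Definition A.1.** A function $L:\mathbb R^n\times\mathbb R^d\to\mathbb C$ is a *weight* if every point of $\mathbb R^n$ is the centre of a polydisc $U\subset\mathbb C^n$ such that $L$ extends holomorphically to $U\times\mathbb C^d$, with

$$
\sup_{v\in U}|L(v,\zeta)|\le C_\rho\,e^{\rho\,\ell(|\operatorname{Im}\zeta|)}\qquad\text{for every }\rho>0. \tag{6}
$$

A *component* is a function

$$
E(v,\xi)=\exp\big(i\xi\cdot f(v)-\tfrac12\xi^\top S(v)\xi\big)\,L(v,\xi), \tag{7}
$$

where $L$ is a weight, $f$ is analytic with values in $\mathbb R^d$, and $S$ is analytic with values in the real symmetric matrices. Its *type* is $(f-f(0),\ S-S(0))$.

A bound $Ce^{R|\operatorname{Im}\zeta|}$ implies (6). Sums and products of weights are weights, and so is $e^{i\xi\cdot b}$ for a constant $b\in\mathbb R^d$.

We use the Phragmén–Lindelöf principle in the following form (Titchmarsh, 1939, §5.61). Let a function be holomorphic in a sector of opening $\pi/p$, continuous on its closure, and $O(\exp|\zeta|^{q})$ for some $q<p$. Then any bound on its modulus along the boundary holds throughout the sector.

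The next lemma is a variant of Carlson's theorem, and its proof is the classical one.

**Lemma A.2.** *Let $F$ be entire, with $|F(\zeta)|\le C_\rho e^{\rho\ell(|\operatorname{Im}\zeta|)}$ for every $\rho>0$. If $|F(r)|\le Ce^{-\delta r}$ for some $\delta>0$ and all $r\ge0$, then $F\equiv0$.*

*Proof.* Put $G(\zeta)=F(\zeta)F(-\zeta)$. Since $F$ is bounded on $\mathbb R$, we have $|G(r)|\le C'e^{-\delta|r|}$ for real $r$. For $A\ge0$, define on the closed upper half-plane

$$H_A(\zeta)=G(\zeta)\exp\Big(\frac{2i\delta}{\pi}\,\zeta\log(-i\zeta)-iA\zeta\Big),$$

using the principal logarithm and extending continuously to $0$.

On the real axis the exponential has modulus $e^{\delta|r|}$, so $|H_A|\le C'$ there. At $\zeta=iy$ it has modulus $\exp(-\frac{2\delta}{\pi}y\log y+Ay)$. Taking $\rho$ small shows that $H_A$ is bounded on the positive imaginary axis.

Also $H_A=O(\exp|\zeta|^{3/2})$. By Phragmén–Lindelöf, $H_A$ is bounded in each upper quadrant. A second application, in the half-plane, gives $|H_A|\le C'$. Thus $|H_0(\zeta)|\le C'e^{-A\operatorname{Im}\zeta}$ for every $A$. Hence $G\equiv0$, and so $F\equiv0$. ∎

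**Lemma A.3.** *If a finite sum of components vanishes identically, then so does the sum of its components of each type.*

*Proof.* Absorb $e^{i\xi\cdot f(0)}$ into each weight, so that every $f$ vanishes at $0$. Merge components with the same pair $(f,S)$. This only merges components of the same type. We obtain

$$
\sum_{j=1}^J\exp\big(i\xi\cdot f_j(v)-\tfrac12\xi^\top S_j(v)\xi\big)L_j(v,\xi)=0 \tag{8}
$$

with distinct pairs $(f_j,S_j)$. It suffices to show that some $L_j$ vanishes identically. We can then delete that term and repeat.

Choose a polydisc $U$ centred at $0$ on which all the functions extend and (6) holds. By the identity theorem, (8) holds on $U\times\mathbb R^d$. On this connected set define the real-analytic functions

$$\alpha_j(v,\xi)=-\tfrac12\xi^\top\operatorname{Re}S_j(v)\,\xi,\qquad \beta_j(v,\xi)=-\xi\cdot\operatorname{Im}f_j(v).$$

If $\alpha_j\equiv\alpha_k$, then $S_j=S_k$ at the real points of $U$, and hence everywhere. If $\beta_j\equiv\beta_k$, then $f_j-f_k$ is holomorphic and real-valued on $U$. It is therefore constant, and so zero. Thus $(\alpha_j,\beta_j)\not\equiv(\alpha_k,\beta_k)$ for $j\ne k$. By analyticity, the $J$ pairs $(\alpha_j,\beta_j)$ take distinct values at every point of a dense subset of $U\times\mathbb R^d$.

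Fix $(v,\xi)$ in this subset, and let $k$ index the lexicographically largest pair. At frequency $r\xi$, with $r\ge0$, the $j$th exponential in (8) has modulus $e^{\alpha_jr^2+\beta_jr}$. The weights are bounded at real frequencies. Therefore, for some $\delta>0$,

$$|L_k(v,r\xi)|\le C\sum_{j\ne k}e^{(\alpha_j-\alpha_k)r^2+(\beta_j-\beta_k)r}\le C'e^{-\delta r}\qquad(r\ge0).$$

By (6), Lemma A.2 applies to $\zeta\mapsto L_k(v,\zeta\xi)$. Hence $L_k(v,\xi)=0$.

The product $\prod_jL_j$ thus vanishes on a dense subset of $U\times\mathbb R^d$, and by continuity on all of it. The factors are real-analytic on a connected set, so one of them vanishes throughout $U\times\mathbb R^d$. By analytic continuation it vanishes on $\mathbb R^n\times\mathbb R^d$. ∎

We now allow each component an unknown multiplier. No growth, decay or nonvanishing condition is placed on the multipliers.

**Lemma A.4.** *Let $E_1,\dots,E_J$ be components, and let $\chi_1,\dots,\chi_J:\mathbb R^d\to\mathbb C$ be continuous. If*
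$$\sum_j\chi_j(\xi)E_j(v,\xi)\equiv0,$$
*then the sum over the indices of each type vanishes identically.*

*Proof.* Let $\mathcal R$ consist of the finite sums of functions $e^{-\xi^\top S\xi/2}L(\xi)$, where $S$ is a constant real symmetric matrix and $L$ is a weight that does not depend on $v$. Three facts follow from the definitions:

- $\mathcal R$ is a ring of entire functions, and hence an integral domain.
- $E_j(v,\cdot)\in\mathcal R$ for each real $v$.
- The product of a component and an element of $\mathcal R$ is a sum of components of the same type.

Let $\mathbb F$ be the fraction field of $\mathcal R$, and regard each $E_j$ as a map $\mathbb R^n\to\mathbb F$. For each type $c$, choose among the $E_j$ of that type a basis of their $\mathbb F$-span, indexed by $I_c$. Put $I=\bigcup_cI_c$. If $I$ is empty, there is nothing to prove.

The family $(E_k)_{k\in I}$ is linearly independent over $\mathbb F$. Indeed, after clearing denominators, any relation becomes a vanishing sum of components. By Lemma A.3 it splits into one relation for each $I_c$, and these are trivial.

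By this independence, the vectors $(E_k(v,\cdot))_{k\in I}$ span $\mathbb F^{I}$ as $v$ varies. So there are real points $(v_l)_{l\in I}$ with

$$\Delta=\det\big[E_k(v_l,\cdot)\big]_{k,l\in I}\neq0\quad\text{in }\mathcal R.$$

Let $c(j)$ be the type of $E_j$. Choose $a\in\mathcal R\setminus\{0\}$ and $a_{jk}\in\mathcal R$ such that $aE_j=\sum_{k\in I_{c(j)}}a_{jk}E_k$ for all $j$. Fix a real $\xi$ with $a(\xi)\Delta(\xi)\ne0$. For each type $c$,

$$
\sum_{j:\,c(j)=c}\chi_j(\xi)E_j(v,\xi)=\sum_{k\in I_c}\nu_kE_k(v,\xi),\qquad \nu_k=\sum_{j:\,c(j)=c}\frac{\chi_j(\xi)a_{jk}(\xi)}{a(\xi)}. \tag{9}
$$

Summing over $c$ gives $\sum_{k\in I}\nu_kE_k(v,\xi)=0$ for all $v$. Evaluate this at the points $v_l$. Since $\Delta(\xi)\ne0$, every $\nu_k$ is zero, so each sum in (9) vanishes. Such frequencies $\xi$ are dense in $\mathbb R^d$, and continuity finishes the proof. ∎

## Appendix B. Proof of Theorem 3.2

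### B.1 Separating the regimes at one time

Fix $t>2M$. Call a bounded random variable $Y$ *admissible at time $t$* if
$$\mathbb E[Y\mid z_{M:t},x_{1:t}]=\psi(z_{M:t})$$
for some bounded measurable $\psi$. We write $\mathbb E[Y;A]$ for $\mathbb E[Y\mathbf 1_A]$.

**Lemma B.1.** *Let two models satisfy (i)–(iv) and have the same observed law. Let $Y$ and $\tilde Y$ be admissible at time $t$ in the respective models. Suppose that*
$$\mathbb E[Y;\,x_{1:t}\in A]=\tilde{\mathbb E}[\tilde Y;\,x_{1:t}\in A]$$
*for every Borel set $A$. Then, for every type $c$ and every Borel set $A$,*
$$\mathbb E[Y;\,x_{1:t}\in A,\ s_t\text{ has type }c]=\tilde{\mathbb E}[\tilde Y;\,x_{1:t}\in A,\ s_t\text{ has type }c].$$

*Proof.* Disintegrate the hypothesis over the common law of $x_{1:M}$. For almost every value of $x_{1:M}$, the two resulting signed measures in $x_{M+1:t}$ agree. Fix such a value and put $v=x_{M+1:t-1}$. Since $t>2M$, the window $w_t$ consists of coordinates of $v$. Define

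$$
\begin{aligned}
L_k(v,\xi)=\int&\mathbf 1\{s_t=k\}\,\psi(z_{M:t})\,e^{i\xi\cdot u_t}\prod_{j=M+1}^{t-1}g_{s_j}\big(x_j-f_{s_j}(w_j)-u_j\mid w_j\big)\\
&\times P(dz_M\mid x_{1:M})\prod_{j=M+1}^{t}\lambda_j(z_{M:j};x_{1:j-1})\,\kappa_j(dz_j\mid z_{M:j-1}).
\end{aligned}\tag{10}
$$

We first check that $L_k$ is a weight. Fix a real $v$. As the hidden states vary, the arguments of the noise densities in (10) remain in a compact real set, by (iii). Each noise density extends to a bounded holomorphic function on a complex neighbourhood of that set. By (i), all the noise factors are therefore holomorphic on a small polydisc $U$ about $v$, with a bound that is uniform in the hidden states.

Shrink $U$ so that (iv) applies to every $\lambda_j$. Integrating successively over $z_t,z_{t-1},\dots,z_M$ shows that $\prod_j\sup_U|\lambda_j|$ is integrable. By dominated convergence, $L_k$ is holomorphic on $U\times\mathbb C^d$, and

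$$|L_k(v,\zeta)|\le Ce^{R|\operatorname{Im}\zeta|},\qquad R=\sup_{u\in\mathcal U}|u|.$$

Hence
$$E_k(v,\xi)=\exp\big(i\xi\cdot f_k(w_t)-\tfrac12\xi^\top\Sigma_k(w_t)\xi\big)L_k(v,\xi)$$
is a component. Define $\tilde E_l$ in the same way. Since $w_t$ ranges over all of $\mathbb R^{dM}$, two of these components have the same type exactly when their regimes do.

By admissibility, (1), (2) and (ii),

$$
\mathbb E\big[Ye^{i\xi\cdot x_t};\ s_t=k,\ x_{M+1:t-1}\in dv\ \big|\ x_{1:M}\big]=\chi_k(\xi)E_k(v,\xi)\,dv. \tag{11}
$$

The hypothesis now gives

$$\sum_{k=1}^K\chi_k(\xi)E_k(v,\xi)-\sum_{l=1}^{\tilde K}\tilde\chi_l(\xi)\tilde E_l(v,\xi)=0.$$

For each $\xi$ this holds for almost every $v$, and hence for all $v$ by continuity. Lemma A.4 splits the identity by type. By (11) and uniqueness of Fourier transforms, the conclusion holds conditionally on $x_{1:M}$. Integrating over $x_{1:M}$ proves the lemma. ∎

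### B.2 Conclusion

**Part (a).** Apply Lemma B.1 with $Y=\tilde Y=1$. For every $t>2M$, the joint law of $x_{1:t}$ and the type of $s_t$ is the same in both models. Each regime has positive probability at some such time, so the models have the same set of types. By (v), matching types gives a bijection between the regimes. This bijection does not depend on $t$, and it satisfies both conditions of Definition 3.1. We use it as the labelling from now on.

**Part (b).** We show by downward induction on $t=T,\dots,2M$ that $(x_{1:t},s_{t+1:T})$ has the same law in both models. The case $t=T$ is the hypothesis.

Suppose the claim holds for some $t>2M$. In both models, let $Y$ be the indicator of a given value of $s_{t+1:T}$. By exogeneity and iterated conditioning, $\mathbb E[Y\mid z_{M:t},x_{1:t}]$ depends only on $s_{M:t}$. Thus $Y$ is admissible. Lemma B.1 shows that $(x_{1:t},s_{t:T})$ has the same law in both models. Dropping $x_t$ gives the claim for $t-1$.

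**Part (c).** In both models define $r_j=x_j-f_{s_j}(w_j)$, using the mechanisms of the first. In the first model, $r_j=u_j+\varepsilon_j$. By (a), the same is true in the second up to a constant determined by $s_j$. We show by downward induction on $t=T,\dots,2M$ that

$$
\big(x_{1:t},\ (s_j,r_j)_{t<j\le T}\big) \tag{12}
$$

has the same law in both models. Again, the case $t=T$ is the hypothesis.

Suppose the claim holds for some $t>2M$. Let $Y$ be any bounded measurable function of $(s_j,r_j)_{j>t}$. There is no feedback, and the noise laws do not depend on the past. So the conditional law of these variables given $(z_{M:t},x_{1:t})$ depends only on $z_{M:t}$, and $Y$ is admissible.

By Lemma B.1, the laws still agree after $s_t$ is appended to (12). The residual $r_t$ is the same function of $(x_{1:t},s_t)$ in both models. This proves the claim for $t-1$.

At $t=2M$, the variables in (12) determine $(x_{1:T},s_{2M+1:T})$ through the common recursion

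$$
x_j=f_{s_j}(w_j)+r_j. \tag{13}
$$

This proves (c). ∎

**Proof of Remark 3.3.** The argument for equality of the sets of types did not use their distinctness, which gives the first statement. For the second, do not condition on $x_{1:M}$ in Lemma B.1, and take $v=x_{1:t-1}$. In (10), replace $P(dz_M\mid x_{1:M})$ by $p(x_{1:M}\mid z_M)P(dz_M)$. The new factor is locally holomorphic and bounded uniformly in $z_M$. The window $w_t$ now consists of coordinates of $v$ whenever $t>M$, and the rest of the proof is unchanged. ∎

## Appendix C. Proofs of the Corollaries

**Proof of Corollary 3.4.** By Theorem 3.2(a), $f_k-\tilde f_k$ is constant. The two mechanisms therefore depend on the same arguments, and $\mathbf G_k=\tilde{\mathbf G}_k$. The first item then follows from Theorem 3.2(c).

For the second, note that an intervention leaves $x_{1:2M}$ and $(s_j,r_j)_{j>2M}$ unchanged, because neither the hidden states nor the noise respond to the observations. Its outcome is obtained from (13) by replacing the chosen equations. The observed sequence and all the intervened sequences are thus the same functions of these variables in both models. Their joint law is common, by (12) with $t=2M$. ∎

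**Verification for system (3).** Store the initial hidden values in $z_M$. Let $\kappa_t$ draw $s_t$ from its exogenous law, set $u_t=b_{s_t}(h_{t-M:t-1})$, and draw $h_t\sim\mathcal N(m,\Gamma)$, where $m=m_{s_t}(h_{t-M:t-1})$ and $\Gamma=\Gamma_{s_t}$. Then (iii) holds. With $a=a_{s_t}(w_t)$, the system has the form (1) for

$$\lambda_t=\exp\big(a^\top\Gamma^{-1}(h_t-m)-\tfrac12a^\top\Gamma^{-1}a\big).$$

On a small complex neighbourhood $U$ of any real history, every $a_k$ is holomorphic and bounded. Hence $\sup_U|\lambda_t|\le Ce^{C|h_t-m|}$. Under $\kappa_t$, and given $s_t$, the vector $h_t-m$ has one of $K$ fixed Gaussian laws. The integral of this bound is therefore finite uniformly in the hidden past, which is (iv).

**Proof of Corollary 3.5.** Splitting (4) into recorded and hidden units gives a system of the form (3). Its input $b_k$ is bounded because $\phi$ is bounded and $\Lambda_k$ is diagonal. Assumptions (i) and (ii) hold with $\Sigma_k=0$. By Remark 3.3, the networks have the same set of types. The functions $1$, $x$ and $\phi(x)$ are linearly independent, so the type of a regime determines its recorded block. ∎

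## Appendix D. Estimation and Tail Conditions

### D.1 Proof of Proposition 4.1

We first show that $F(\theta,\theta')=\|\Psi_\theta-\Psi_{\theta'}\|^2$ is analytic near $\Theta\times\Theta$. Given a regime path, the full vector $X=\bar x_{1:T}$ has density

$$C_\theta\exp\Big(-\tfrac12\big(A_\theta X-m_\theta(X)\big)^\top P_\theta\big(A_\theta X-m_\theta(X)\big)\Big).$$

Here $A_\theta$ is unit lower triangular and contains the terms $\Lambda_k$, and $P_\theta$ is a positive definite precision matrix. The vector $m_\theta(X)$ contains the initial means, biases and activation terms. It is linear in $\theta$, with coefficients bounded in $X$.

On a small complex neighbourhood of any point of $\Theta$, this density is therefore holomorphic in $\theta$ and bounded by $Ce^{-c|X|^2}$ for some $c>0$. The path probabilities are polynomials in $\theta$. It follows that $\Psi_\theta(\omega)$ is jointly holomorphic in $(\theta,\omega)$ and entire in $\omega$. Since $\overline{\Psi_\theta(\omega)}=\Psi_\theta(-\omega)$ for real arguments, $F$ is analytic. Moreover, $F(\theta,\theta')=0$ implies that the characteristic functions agree everywhere, so the observed laws are equal.

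The function $G(\theta,\theta')=d_H(\mathcal A(\theta),\mathcal A(\theta'))$ is continuous and semialgebraic on the compact semialgebraic set $\Theta\times\Theta$. By Corollary 3.5, it vanishes wherever $F$ does.

We now apply the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4). It states that if $F$ and $G$ are subanalytic functions with compact graphs on a common domain, and $F^{-1}(0)\subseteq G^{-1}(0)$, then $|G|\le C|F|^\gamma$ for some $C,\gamma>0$.

We have $\mathbb E\|\hat\Psi-\Psi_\theta\|^2\le1/N$. The definition of $\hat\theta$ gives $F(\hat\theta,\theta)\le4\|\hat\Psi-\Psi_\theta\|^2$. Markov's inequality now yields the stated bound.

Finally, take $\delta=N^{-1/2}$. For large $N$ the error bound is below $1/\log N$, and every nonzero true entry exceeds $2/\log N$ in absolute value. With probability at least $1-\delta$, each thresholded estimated block then has the zero pattern of a true block, and every true pattern occurs. ∎

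### D.2 Proof of Proposition 5.1

Suppose that $\Omega(y)=o(y\log y)$. Assumption (iii) was used only to show that (10) is a weight. For $v$ in a small polydisc about a real point, the imaginary part of $x_j-f_{s_j}(w_j)-u_j$ is small, whatever the real vector $u_j$. By (iii′), the noise factors are still holomorphic and uniformly bounded. Inequality (5) then gives holomorphy of $L_k$ and the bound
$$|L_k(v,\zeta)|\le Ce^{\Omega(y)}\qquad\text{for all }y\ge|\operatorname{Im}\zeta|.$$
This implies (6), so the proof of Theorem 3.2 applies.

For the converse, fix $\rho>0$ and put $b=2/\rho$. Let $q(u)\propto\exp(-\cosh bu)$ be a probability density. Take $d=M=K=1$, and consider two models with the same law of $x_1$:

- In the first, $f=\tanh$, $u_t=0$, and the noise has density $q*\mathcal N(0,1)$.
- In the second, $f=0$, the input $u_t$ has density $q(u-\tanh x_{t-1})$, and the noise is $\mathcal N(0,1)$.

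The observed laws agree, but the graphs differ. Both noise densities are entire and bounded on horizontal strips. It remains to check (iv) and (5) for the second model.

Let $\kappa_t$ have any fixed positive density $p(u)$, so that $\lambda_t=q(u-\tanh x_{t-1})/p(u)$. Choose $U$ on which $|\operatorname{Re}\tanh|\le2$ and $|\operatorname{Im}\tanh|\le1/b$ in each coordinate. Since $\operatorname{Re}\cosh(a+ia')=\cosh a\cos a'$, there is $c>0$ with

$$\sup_U|q(u-\tanh x_{t-1})|\le C\exp\big(-ce^{b|u|}\big).$$

This bound is integrable, which gives (iv) and bounds the integrals over $u_j$, $j<t$, in (5) by constants. The substitution $r=e^{b|u|}$ bounds the remaining integral by a constant times

$$\int_0^\infty r^{y/b}e^{-cr}\,dr=c^{-1-y/b}\,\Gamma(1+y/b)=\exp\big(\tfrac\rho2\,y\log y+O(y)\big)\qquad(y\to\infty).$$

Thus (5) holds with $\Omega(y)=\rho\,y\log(2+y)$. ∎
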